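# Sharp Thresholds and Exponents for Distributional Shift in Kidney Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney exchange can only learn from patients who have left it, and these patients are a selected subset of those who arrived. Durvasula, Dickerson and Srinivasan proposed a bound on the probability that such a subset of Gaussian arrivals is at Kolmogorov distance more than $\delta$ from the population in more than a $\gamma$ fraction of directions. We determine the worst-case behavior of this probability. We first give finite-sample upper and lower bounds, which match up to absolute constants for every covariance matrix unless $\gamma$ is exponentially small in its effective rank. They replace the factor $\gamma$ in the earlier exponent by $1/\log(1/\gamma)$, and improve the dependence on the distance from steady-state quadratically. They also show that the dimension must be replaced by the effective rank; we give counterexamples to the earlier statement. We then find, as $\delta\to0$, the exact threshold at which shift becomes possible and the exact exponent of its probability beyond that threshold.

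## 1 Introduction

Patients who join a kidney exchange want to know whether they will be matched, how long they will wait, and how good an organ they will receive. Durvasula *et al.* [2022] showed that these outcomes can be forecast from the *match record*, the list of patient-donor pairs who have already left the exchange. The difficulty is that the matching policy decides who leaves, so the training data need not resemble the patients for whom forecasts are made.

Their main theorem addresses this distributional shift. Suppose that $n$ pairs with $d$ Gaussian features have arrived, and that an arbitrary $m=\alpha n$ of them form the record $R_T$. Call the record $(\gamma,\delta)$-*shifted* if more than a $\gamma$ fraction of its one-dimensional projections are at Kolmogorov distance more than $\delta$ from those of the population. In our notation, their Theorem 5.1 states that

$$\Pr[R_T\text{ is }(\gamma,\delta)\text{-shifted}]\le\Big(\frac{e}{1-\alpha}\Big)^{n(1-\alpha)}2^{\lceil\gamma d\rceil}\exp\big(-2m\lceil\gamma d\rceil\delta^2\big).\tag{1}$$

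We know of no later improvement of (1), although several lines of work are close to it. The DKWM inequality [Massart, 1990] has versions that hold uniformly over sets of directions [Bartl and Mendelson, 2023]. These do not involve selection, and their failure probability cannot improve with the dimension. Most projections of a well-spread distribution are nearly Gaussian [Sudakov, 1978; Diaconis and Freedman, 1984]. Meckes [2009] quantified this for point clouds, Bobkov *et al.* [2018] obtained an average Kolmogorov distance of order $d^{-1/2}$ under moment and thin-shell conditions, and Klartag [2026] obtained order $1/d$ for isotropic log-concave measures. These results indicate the scale of the shift, but they concern one fixed distribution, and give neither the threshold constant nor the failure exponent for a selected sample. Stability under deletions is known in robust statistics as resilience [Steinhardt *et al.*, 2018], and has been studied for sliced Wasserstein distances [Nietert *et al.*, 2022].

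This paper makes three **contributions**. Let $r=\operatorname{tr}\Sigma/\|\Sigma\|$ be the effective rank of the feature covariance $\Sigma$, so that $r=d$ for isotropic features.

- We replace (1) by a two-sided finite-sample bound (Theorem 3.1). The exponent has order $mr\delta^2/\log(1/\gamma)$. Near steady-state, the shift due to selection scales as $1-\alpha$ rather than $\sqrt{1-\alpha}$, up to the same logarithmic factor.
- We find the exact constants as $\delta\to0$ (Theorem 3.2). For example, let $\gamma\le0.47$ and $t=\Phi^{-1}(1-\gamma/2)$. The largest shift that selection can produce in a large exchange is asymptotically $t\,\varphi(\Phi^{-1}(\alpha))/(\alpha\sqrt{2\pi r})$. Far above this level, the exponent is $(\pi/t^2)\,mr\delta^2$. We also give the exponent at intermediate levels.
- We show that (1) does not hold in the generality stated. For isotropic features, we give a replacement with small explicit constants that is useful already at $d=10$ (Proposition 3.3).

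## 2 Preliminaries

We use the model of Durvasula *et al.* [2022]. At time $T$ there have been $n=A_T$ arrivals and $m=D_T\ge1$ departures, and we treat both numbers as fixed. The *steady-state parameter* is $\alpha=m/n$. The arrivals have independent features $v_1,\dots,v_n\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ has full rank. We write $\varphi$ and $\Phi$ for the density and CDF of a standard normal variable $g$.

For a nonempty $S\subseteq[n]$ and a unit vector $z$, let

$$K_S=\sup_{x\in\mathbb R}\Big|\frac1{|S|}\sum_{i\in S}\mathbf 1\Big[z^\top(v_i-\mu)\le x\sqrt{z^\top\Sigma z}\Big]-\Phi(x)\Big|.$$

The set $S$ is $(\gamma,\delta)$-*shifted* if the directions $z$ with $K_S>\delta$ have uniform measure greater than $\gamma$. Let $\Delta_\gamma(S)$ be the smallest $\delta$ for which $S$ is not $(\gamma,\delta)$-shifted. A *coalition* is a subset of size $m$, and we define

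$$\Delta_\gamma=\max_{|S|=m}\Delta_\gamma(S).$$

The record may be any coalition, chosen after the features are seen. Thus

$$\Pr[R_T\text{ is }(\gamma,\delta)\text{-shifted}]\le\Pr[\Delta_\gamma>\delta],$$

with equality for the worst selection rule. The right-hand side is the quantity we study.

It is convenient to whiten the data. Let $X_i=\Sigma^{-1/2}(v_i-\mu)$, and let $\mathbf X$ be the matrix with these rows. Put $M=\Sigma/\operatorname{tr}\Sigma$, so that $\operatorname{tr}M=1$ and $\|M\|=1/r$. The standardized projection of $v_i$ onto $z$ is $\langle X_i,\theta\rangle$, where $\theta=\Sigma^{1/2}z/|\Sigma^{1/2}z|$. For uniform $z$, the vector $\theta$ has the law $\nu$ of $\xi/|\xi|$ with $\xi\sim\mathcal N(0,M)$. From now on we write $K_S(\theta)$ and measure directions by $\nu$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Distributional Shift Under Worst-Case Selection

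### 3.1 Why the Earlier Bound Must Change

Take $m=n$, so that the first factor in (1) is $1$. Take $\delta=0.3$, and fix $m$ so large that $b:=2e^{-2m\delta^2}<1$. Let $p>0$ be the probability that $m$ standard normal samples are at Kolmogorov distance more than $\delta$ from $\Phi$. This event is an open subset of $\mathbb R^m$ and is invariant under negation.

First let $\gamma=0.3$, and fix $d$ with $b^{\lceil\gamma d\rceil}<p$. Let $\Sigma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ with $\varepsilon\to0$. For almost every $z$, the vector $\theta$ tends to plus or minus the first coordinate vector. The left side of (1) therefore has lower limit at least $p$, which exceeds the right side.

Next let $\Sigma=I$, $\gamma=1/d$ and $d\to\infty$. Since $\mathbf X\mathbf X^\top/d\to I_m$, the law of $\mathbf X\theta$ given $\mathbf X$ tends to $\mathcal N(0,I_m)$. With probability tending to $1$, at least a $p/2$ fraction of directions are then shifted. The left side of (1) tends to $1$, while the right side equals $b$.

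The proof of (1) picks orthogonal shifted directions after seeing the data, and then treats them as fixed. It also needs $\Sigma$-orthogonal bases with uniform marginals, which need not exist. We keep its two main ideas, random directions and a union bound over coalitions, but implement them differently.

### 3.2 Matching Bounds for Finite Exchanges

Draw $k\approx r/\log(1/\gamma)$ independent directions. If the record is shifted, all of them are shifted with probability at least $\gamma^k$. For a suitable constant in $k$, this exceeds the probability that their Gram matrix has large norm. When the norm is bounded, a Gaussian Brascamp–Lieb inequality [Chen *et al.*, 2015] lets us multiply the $k$ DKWM bounds, losing only a constant in the exponent. The resulting Lemma A.1 is a sampling statement in the spirit of Klartag and Regev [2011]. Near steady-state we apply it to the pairs who remain in the pool, a passage to the complement that is standard in work on resilience.

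Define

$$\mathcal E(L,u)=\underbrace{\min\Big\{1,\sqrt{\frac Lm\Big(1+\frac ur\Big)}\Big\}}_{\text{sampling}}+\underbrace{(1-\alpha)\min\Big\{1,\sqrt{\frac Lr\log\frac1{\alpha(1-\alpha)}}\Big\}}_{\text{selection}},$$

where the selection term is $0$ when $\alpha=1$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. For all $d$, all full-rank $\Sigma$, all $1\le m\le n$, all $\gamma\in(0,1/2]$ and all $u\ge2$, writing $L=\log(1/\gamma)$,*

$$\Pr\big[\Delta_\gamma>C\,\mathcal E(\min\{L,d\},u)\big]\le e^{-u}\le\Pr\big[\Delta_\gamma>c\,\mathcal E(\min\{L,r\},u)\big].$$

The proofs of the results in this section are in Appendix A. The two bounds match for every $\Sigma$ when $\gamma\ge e^{-r}$, and for every $\gamma\le1/2$ when $r$ is proportional to $d$. For $\gamma>1/2$, an upper bound follows from $\Delta_\gamma\le\Delta_{1/2}$.

To compare with (1), take $u$ proportional to $mr\delta^2/L$. For $\delta\ge C\,\mathcal E(L,2)$ we obtain

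$$\Pr[R_T\text{ is }(\gamma,\delta)\text{-shifted}]\le\exp\Big(-\frac{c\,mr\delta^2}{\log(1/\gamma)}\Big).$$

This exponent has the optimal order whenever $L\le r$ and $\delta\le c$. Now take $\Sigma=I$, $\alpha\ge1/2$, $\gamma\ge1/d$ and $n$ large. Bound (1) is informative only above the first of the following levels, up to constants, while ours is informative above the second:

$$\sqrt{\frac{(1-\alpha)\log\frac e{1-\alpha}}{\gamma d}},\qquad\qquad(1-\alpha)\sqrt{\frac{\log\frac1\gamma\,\log\frac e{1-\alpha}}{d}}.$$

### 3.3 The Exact Threshold and Exponent

When $r$ is large, a coalition can move a positive fraction of its projections in two ways. It can have a nonzero mean, which translates them, or an unusual average radius, which dilates them. We show that all other effects are of lower order, even on exponentially rare events. The worst selection rule therefore ranks the arrivals by a single asymptotically normal score that combines the two.

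Fix $\gamma\in(0,1)$ and $\rho\in[0,1]$. Let $t=\Phi^{-1}(1-\gamma/2)$ and

$$h=\max_x\varphi(x)\sqrt{t^2+\rho x^2/2}=\begin{cases}t/\sqrt{2\pi}&\text{if }2t^2\ge\rho,\\[2pt] \sqrt{\rho/(4\pi)}\;e^{t^2/\rho-1/2}&\text{otherwise.}\end{cases}$$

The first case always applies when $\gamma\le0.47$. For $\alpha\in(0,1)$, let $\psi(\alpha)=\varphi(\Phi^{-1}(\alpha))/\alpha$, the mean of the top $\alpha$ fraction of a standard normal population. Let

$$J_\alpha(y)=\sup_{\lambda\ge0,\ \kappa\in\mathbb R}\Big\{\lambda\alpha(y-\kappa)-\log\mathbb Ee^{\lambda(g-\kappa)_+}\Big\},$$

where $\mathbb Ee^{\lambda(g-\kappa)_+}=\Phi(\kappa)+e^{\lambda^2/2-\lambda\kappa}\Phi(\lambda-\kappa)$.

**Theorem 3.2.** *Fix $\gamma\in(0,1)$. Let $n\to\infty$, with $m,d,\Sigma,\delta$ depending on $n$ so that*

$$\frac mn\to\alpha\in(0,1],\qquad r\operatorname{tr}M^2\to\rho,\qquad\delta\to0,\qquad n\delta^2\to\infty,\qquad\frac{\delta\sqrt r}h\to y\in(0,\infty].$$

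*(a) If $\alpha<1$ and $y<\psi(\alpha)$, then $\Pr[\Delta_\gamma>\delta]\to1$.*

*(b) If $\alpha<1$ and $\psi(\alpha)<y<\infty$, then $J_\alpha(y)>0$ and*
$$\Pr[\Delta_\gamma>\delta]=\exp\big(-(1+o(1))\,nJ_\alpha(y)\big).$$

*(c) If $\alpha=1$ or $y=\infty$, then*
$$\Pr[\Delta_\gamma>\delta]=\exp\Big(-(1+o(1))\,\frac{mr\delta^2}{2h^2}\Big).$$

Parts (a) and (b) show that $\sqrt r\,\Delta_\gamma\to h\,\psi(\alpha)$ in probability when $\alpha<1$ and $1\ll r\ll n$. For isotropic features we have $\rho=1$, and part (c) replaces the coefficient $2\gamma$ of $md\delta^2$ in (1) by its true value $1/(2h^2)$. This is about $2.9$ instead of $0.6$ at $\gamma=0.3$, and about $0.47$ instead of $0.02$ at $\gamma=0.01$.

### 3.4 Explicit Constants in Low Dimension

Fielded exchanges use a few dozen features, so we also give a bound that can be evaluated directly.

**Proposition 3.3.** *Let $\Sigma=I$, $\gamma\in(0,1)$, $u\ge0$ and $j=\min\{m,n-m\}$. With probability at least $1-2e^{-u}$,*

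$$\sqrt{2\gamma}\;m\,\Delta_\gamma\le\sqrt{\frac jd\log\binom nm}+\big(\sqrt n+\sqrt j\big)\Big(\sqrt2+\sqrt{\frac ud}\Big).$$

Take $d=10$ and $\gamma=\delta=0.3$, one of the settings plotted by Durvasula *et al.* [2022]. As $n$ grows, the right side of (1) tends to zero only if $\alpha>0.83$. Proposition 3.3 gives a probability exponentially small in $n$ for every $\alpha\ge0.65$.

## 4 Discussion

The protection that high dimension gives against distributional shift is stronger than (1) suggests, but it is governed by the effective rank. Adding features that carry little variance, or that nearly duplicate existing ones, gives little further protection.

Our lower bounds concern arbitrary selection rules, and a particular clearing algorithm may produce less shift. We leave open the exact exponent at fixed $\delta$, and the order of the shift when $r$ is much smaller than both $d$ and $\log(1/\gamma)$. As in the earlier work, the features are assumed to be Gaussian.

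## A Proofs of Results from Section 3

We use Gaussian concentration, the Efron–Stein inequality, symmetrization and contraction in their textbook forms [Boucheron *et al.*, 2013]. We also use the following facts.

**(F1)** [Massart, 1990]. The empirical CDF of $s$ i.i.d. samples is at Kolmogorov distance more than $\delta$ from the true CDF with probability at most $2e^{-2s\delta^2}$.

**(F2)** [Chen *et al.*, 2015, Theorem 1(i)]. Let $G$ be an $s\times d$ standard Gaussian matrix, and let the unit vectors $\theta_1,\dots,\theta_k$ satisfy $\|\sum_j\theta_j\theta_j^\top\|\le\Lambda$. For measurable $f_j\ge0$,
$$\mathbb E\prod_jf_j(G\theta_j)\le\prod_j\big(\mathbb Ef_j(G\theta_j)^\Lambda\big)^{1/\Lambda}.$$

**(F3)** [Gordon, 1985], with Gaussian concentration. For a fixed matrix $A$ and a $d\times k$ standard Gaussian matrix $G$,
$$\Pr\big[\|AG\|>\|A\|_F+\|A\|(\sqrt k+x)\big]\le e^{-x^2/2}\qquad(x\ge0).$$

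**(F4)** For $\xi\sim\mathcal N(0,M)$, we have $\Pr[|\xi|^2<1/2]\le e^{-r/16}$ [Laurent and Massart, 2000, Lemma 1]. Also $\operatorname{Var}|\xi|^2\le2/r$, and $\Pr[|\xi|>4]\le e^{-9r/2}$ by Gaussian concentration.

**(F5)** The VC bound for half-spaces; see [Bartl and Mendelson, 2023, Theorem 1.3]. With probability at least $1-e^{-u}$, we have $\sup_\theta K_{[n]}(\theta)\le C\sqrt{(d+u)/n}$.

**(F6)** [Pisier, 1986]. A smooth, centered function $Y$ of a standard Gaussian vector satisfies $\mathbb Ee^{\tau Y}\le\mathbb Ee^{\pi^2\tau^2|\nabla Y|^2/8}$.

### A.1 Proof of Theorem 3.1

Let $j=\min\{m,n-m\}$. If $j\ge1$, then $1-\alpha\le j/m\le2(1-\alpha)$. Moreover, $\log(en/j)$, $\log\lfloor n/j\rfloor$ and $\log\frac1{\alpha(1-\alpha)}$ agree up to absolute constant factors.

We first show that a rare event is very unlikely to occur in many directions.

**Lemma A.1.** *Let $G$ be an $s\times d$ standard Gaussian matrix, and let the Borel set $A\subseteq\mathbb R^s$ have standard Gaussian measure at most $p$. For $\gamma\in(0,1)$ and $k=\lceil r/(16\log(2/\gamma))\rceil$,*
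$$\Pr\big[\nu\{\theta:G\theta\in A\}>\gamma\big]\le2\big(2p^{1/10}/\gamma\big)^k.$$

*Proof.* Call the event $E$, assume $p\le1$, and put $\ell=\log(2/\gamma)$. If $r\le16\ell$, then $k=1$, and Markov's inequality gives $\Pr[E]\le p/\gamma$.

Otherwise $k\le r/(8\ell)$. Draw independent $\xi_1,\dots,\xi_k\sim\mathcal N(0,M)$ and set $\theta_i=\xi_i/|\xi_i|$. Fix $G\in E$. By (F4), with probability at least $(\gamma-e^{-r/16})^k\ge e^{-k\ell}$, every $i$ has both $G\theta_i\in A$ and $|\xi_i|^2\ge1/2$. By (F3), the matrix with columns $\xi_i$ has norm at most
$$1+\sqrt{k/r}+\sqrt{1/2}\le\sqrt5,$$
except with probability $e^{-r/4}\le e^{-2k\ell}\le\frac12e^{-k\ell}$. When both events hold, $\|\sum_i\theta_i\theta_i^\top\|\le10$. Hence

$$\tfrac12e^{-k\ell}\Pr[E]\le\Pr\Big[\Big\|\sum_i\theta_i\theta_i^\top\Big\|\le10\text{ and }G\theta_i\in A\text{ for all }i\Big]\le p^{k/10}.$$

The last step conditions on the directions, which are independent of $G$, and applies (F2). □

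**Upper bound.** Combine Lemma A.1, applied at level $\gamma/2$, with (F1). For a fixed set $U$ of size $s$ and any $x\ge0$, we get with probability at least $1-e^{-x}$ that

$$\Delta_{\gamma/2}(U)\le C\sqrt{\frac Ls\Big(1+\frac xr\Big)}.\tag{2}$$

Suppose first that $L\le d$. If $m=n$, then (2) is the claim. Otherwise, apply (2) to $[n]$ with $x=u+1$, and to every set of size $j$ with $x=u+1+j\log(en/j)$. Since $\binom nj\le(en/j)^j$, all these bounds hold together with probability at least $1-e^{-u}$. Every $U$ of size $j$ then satisfies

$$\Delta_{\gamma/2}(U)\le C\sqrt{\frac Lj\Big(1+\frac ur\Big)}+C\min\Big\{1,\sqrt{\frac Lr\log\frac{en}j}\Big\}.$$

If $j=m$, this and $\Delta_\gamma\le1$ give the claim. If $j<m$, use the pointwise inequality $mK_S\le nK_{[n]}+jK_{[n]\setminus S}$. It implies

$$\Delta_\gamma(S)\le2\Delta_{\gamma/2}([n])+\frac jm\,\Delta_{\gamma/2}([n]\setminus S),$$

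and the claim follows again.

If $L>d$, use $K_S\le K_{[n]}+(1-\alpha)$ and (F5). Since $d\ge r$, the selection term of $\mathcal E(d,u)$ equals $1-\alpha$, and $(d+u)/n\le(d/m)(1+u/r)$. This proves the upper bound.

**Lower bound.** Since $\Delta_\gamma$ is nonincreasing in $\gamma$, we may assume $L\le r$. It suffices to attain each term of $\mathcal E(L,u)$ separately, up to a constant, with probability at least $e^{-u}$. We use two observations.

(i) Let $S$ be a possibly random coalition. Suppose that $\Pr[K_S(\theta)>\delta]\ge0.9$ for every $\theta$ in a set $\mathcal B$ with $\nu(\mathcal B)\ge3\gamma/2$. By Markov's inequality, with probability at least $0.7$, more than two thirds of $\mathcal B$ has $K_S>\delta$. Thus $\Pr[\Delta_\gamma>\delta]\ge0.7$. The same reasoning applies to conditional probabilities.

(ii) There is an absolute $c_0>0$ such that, for every $a\in\mathbb R^d$,
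$$\nu\big\{\theta:|\langle a,\theta\rangle|\ge c_0\sqrt L\,|M^{1/2}a|\big\}\ge3\gamma/2.$$
Indeed, $\langle a,\xi\rangle$ has the law of $|M^{1/2}a|\,g$. For small $c_0$, we have $\Pr[|g|\ge4c_0\sqrt L]\ge\frac74e^{-L}$ for all $L\ge\log2$. By (F4), $\Pr[|\xi|>4]\le\gamma^{9/2}\le\gamma/4$.

*A baseline.* Fix a coalition $S$ and a direction $\theta$. Each atom of $\mathrm{Bin}(m,1/2)$ has mass at most $m^{-1/2}$. For $m\ge400$, evaluating the empirical CDF at $0$ therefore gives $\Pr[K_S(\theta)>1/(40\sqrt m)]\ge0.9$. For $m<400$ the same bound follows from $K_S\ge1/(2m)$. By (i),
$$\Pr\big[\Delta_\gamma>1/(40\sqrt m)\big]\ge0.7\ge e^{-u}.$$
So in each of the next two steps we may assume that the term to be attained exceeds $C_1/\sqrt m$, for an absolute constant $C_1$ as large as we wish.

*The sampling term.* Let $S=[m]$ and $a=\frac1m\sum_{i\le m}X_i$. The variable $m|M^{1/2}a|^2$ has mean $1$, has second moment at most $3$, and stochastically dominates $g^2/r$. It therefore exceeds $c(1+u/r)$ with probability at least $2e^{-u}$. For $u\le r$ this follows from the Paley–Zygmund inequality, since $2e^{-2}<0.3$. For $u>r$ it follows from the Gaussian tail.

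Condition on such an $a$. By (ii), a set of directions of measure at least $3\gamma/2$ has $|\langle a,\theta\rangle|\ge\tau$, where $\tau\le1$ is a constant multiple of the sampling term. Fix such a direction. By symmetry we may assume $\langle a,\theta\rangle\ge\tau$.

Given $a$, the projections are distributed as $\langle a,\theta\rangle+g_i-\bar g$, where the $g_i$ are independent standard normals with average $\bar g$. Since $\tau\sqrt m$ is large, Chebyshev's inequality shows that with probability at least $0.9$,
$$\bar g\le\frac\tau2\qquad\text{and}\qquad\frac{\#\{i:g_i\le-\tau/2\}}m\le\Phi\Big(-\frac\tau2\Big)+\frac\tau{20}<\frac12-\frac\tau{10}.$$
Then $K_S(\theta)>\tau/10$. By (i), $\Pr[\Delta_\gamma>\tau/10]\ge1.4e^{-u}$.

*The selection term.* Assume $j\ge1$. Let $v$ be a top unit eigenvector of $M$, and let $S$ consist of the $m$ arrivals with the largest scores $Y_i=\langle X_i,v\rangle$. By (ii), a set of directions of measure at least $3\gamma/2$ has $|\langle v,\theta\rangle|\ge q:=c_0\sqrt{L/r}$. Fix such a direction, and assume by symmetry that $\langle v,\theta\rangle\ge q$. Put

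$$W=\#\{i\in S:\langle X_i,\theta\rangle>0\}-\frac m2,\qquad H(y)=\Pr[\langle X_i,\theta\rangle>0\mid Y_i=y]-\frac12.$$

The function $H$ is odd and nondecreasing. For $y>0$ it satisfies $H(y)\ge\Phi(qy)-\frac12\ge c\min\{1,qy\}$.

Now $\mathbb EW$ is the expected sum of the $m$ largest values $H(Y_i)$. By symmetry, this equals the expected sum of the $n-m$ largest, and hence of the $j$ largest. Taking the maximum in each of $j$ disjoint blocks of size $b=\lfloor n/j\rfloor\ge2$ gives $\mathbb EW\ge j\,\mathbb EH(Y^*)$, where $Y^*$ is the maximum of $b$ standard normals.

The density of $Y^*$ at any $y>0$ is at least its density at $-y$. Also $\Pr[Y^*<0]\le1/4$, and the median of $Y^*$ is $y_0=\Phi^{-1}(2^{-1/b})\ge c\sqrt{\log b}$. Thus $\mathbb EH(Y^*)\ge H(y_0)/4$, and $\mathbb EW/m$ is at least a constant multiple of the selection term.

Resampling one $X_i$ changes $W$ by at most $1$. It changes $W$ only if $i$ is selected before or after resampling, which has probability at most $2m/n$. The Efron–Stein inequality gives $\operatorname{Var}W\le m$. Since $K_S(\theta)\ge W/m$, Chebyshev's inequality and (i) complete the proof. □

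### A.2 Proof of Theorem 3.2

Put $B=\delta\sqrt r$ and $V=nB^2$. The hypotheses give
$$r\to\infty,\qquad B=o(\sqrt r),\qquad r=o(V),\qquad n=O(V).$$
Call a sequence of events *negligible* if, for every constant $A$, its probability is eventually at most $e^{-AV}$. Set $k=\lceil\min\{\sqrt{rV},r^2\}\rceil$, so that $k/r\to\infty$ and $k=o(V)$.

Let $w(X)=\frac{\sqrt r}2(X^\top MX-1)$. Let $a_S$ and $w_S$ be the averages of $X_i$ and $w(X_i)$ over $S$. Define a norm on $\mathbb R^2$ by
$$N(a,w)=\sup_x\varphi(x)|a+xw|=\sup_x\varphi(x)(|a|+xw).$$
It is nondecreasing in both $|a|$ and $|w|$. Write $N_S(\theta)=N(\sqrt r\langle a_S,\theta\rangle,w_S)$.

The main step is to show that $a_S$ and $w_S$ determine the shift.

**Lemma A.2.** *Fix $\varepsilon\in(0,1)$. Outside a negligible event, every coalition $S$ satisfies*
$$\nu\big\{\theta:|\sqrt r\,K_S(\theta)-N_S(\theta)|>\varepsilon(B+N_S(\theta))\big\}\le\varepsilon.$$

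*Proof.* We first treat a single point $x\in\mathbb R$. Put
$$R(X,\theta)=\Phi(x)-\mathbf 1[\langle X,\theta\rangle\le x]-\varphi(x)\big(\langle X,\theta\rangle+xw(X)/\sqrt r\big).$$
In Steps 1–3 we show that, for each $\eta>0$, the following event is negligible:

$$E=\Big\{\text{some coalition }S\text{ has }\ \nu\Big\{\theta:\Big|\frac{\sqrt r}m\sum_{i\in S}R(X_i,\theta)\Big|>\eta B\Big\}>\eta\Big\}.\tag{3}$$

We will use the decomposition
$$R(X,\theta)=f(\langle X,\theta\rangle)+\tfrac12x\varphi(x)\,X^\top(\theta\theta^\top-M)X,$$
where $f(s)=\Phi(x)-\mathbf 1[s\le x]-\varphi(x)s-\frac12x\varphi(x)(s^2-1)$. Since $\mathbb E\,g\mathbf 1[g>x]=\varphi(x)$ and $\mathbb E(g^2-1)\mathbf 1[g>x]=x\varphi(x)$, the function $f$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree at most two.

*Step 1: sampling directions.* Draw $\theta_1,\dots,\theta_k$ independently from $\nu$, independently of the data. For $\omega\in\{\pm1\}^k$, let $Q_\omega=\frac{\sqrt r}k\sum_j\omega_j(\theta_j\theta_j^\top-M)$. We claim that for some deterministic $\varepsilon_n\to0$, with probability tending to $1$,

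$$\Big\|\sum_j\theta_j\theta_j^\top\Big\|\le\frac{3k}r,\qquad\frac r{k^2}\sum_{j,l}|\langle\theta_j,\theta_l\rangle|^3\le\varepsilon_n,\qquad\max_\omega\|Q_\omega\|_F\le\varepsilon_n.\tag{4}$$

Write $\theta_j=\xi_j/|\xi_j|$. Since $k\le r^2+1$, (F4) shows that all $|\xi_j|^2\ge1/2$ with probability tending to $1$. By (F3), the first norm is then at most $2(2+\sqrt{k/r})^2\le3k/r$ with probability tending to $1$.

Given $\theta_1$, the variable $\langle\theta_1,\xi_2\rangle$ is centered normal with variance at most $1/r$. So $\mathbb E|\langle\theta_1,\theta_2\rangle|^3=O(r^{-3/2})$ by (F4). The second quantity in (4) therefore has expectation $O(r/k+r^{-1/2})$.

For the third, let $U=\theta\theta^\top-M$, and let $H$ range over symmetric matrices with $\|H\|_F\le1$. Since $\|U\|_F\le2$, symmetrization and contraction give
$$\mathbb E\max_\omega\|Q_\omega\|_F=\sqrt r\;\mathbb E\sup_H\frac1k\sum_j|\langle H,U_j\rangle|\le\sqrt r\Big(\sup_H\mathbb E|\langle H,U\rangle|+\frac4{\sqrt k}\Big).$$
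With $H'=H-\operatorname{tr}(HM)I$, we have $\langle H,U\rangle=\xi^\top H'\xi/|\xi|^2$. The numerator has mean zero and variance
$$2\|M^{1/2}H'M^{1/2}\|_F^2\le2(\|M\|+\|M\|_F^2)^2\le8/r^2.$$
By (F4), $\mathbb E|\langle H,U\rangle|=O(1/r)$. So the third quantity also has expectation $o(1)$, and Markov's inequality gives (4).

*Step 2: an exponential moment.* Fix directions satisfying (4) and signs $\omega$. For a standard Gaussian vector $X$, put $Y_\omega(X)=\frac{\sqrt r}k\sum_j\omega_jR(X,\theta_j)$. Let $\tau=\lambda B$ with $\lambda>0$ fixed. We claim that, uniformly in the directions and signs,

$$\log\mathbb Ee^{\tau Y_\omega}\le o(\tau^2).\tag{5}$$

Fix $\zeta>0$. Approximate $f$ in $L^2(\varphi)$ by a smooth compactly supported function, and subtract from the latter its projection onto the polynomials of degree at most two. This gives $f=f_0+f_1$ with the following properties. The function $f_1$ is smooth, has bounded second derivative, and is orthogonal to those polynomials. The function $f_0$ is centered, grows at most quadratically, and has $\mathbb Ef_0(g)^2\le\zeta$. Accordingly, write $Y_\omega=Y_0+Y_1$ with

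$$Y_0=\frac{\sqrt r}k\sum_j\omega_jf_0(\langle X,\theta_j\rangle),\qquad Y_1=\frac{\sqrt r}k\sum_j\omega_jf_1(\langle X,\theta_j\rangle)+\tfrac12x\varphi(x)X^\top Q_\omega X.$$

For all sufficiently small $|s|$, we have $\log\mathbb Ee^{sf_0(g)}\le\zeta s^2$. Since $\tau/\sqrt r\to0$, (F2) with $\Lambda=3k/r$ eventually gives
$$\log\mathbb Ee^{2\tau Y_0}\le\frac r3\,\zeta\Big(\frac{6\tau}{\sqrt r}\Big)^2=12\zeta\tau^2.$$

The variable $Y_1$ is centered because $\operatorname{tr}Q_\omega=0$. The derivative $f_1'$ is orthogonal to affine functions, so its Hermite expansion gives
$$\big|\mathbb Ef_1'(\langle X,\theta_j\rangle)f_1'(\langle X,\theta_l\rangle)\big|\le\langle\theta_j,\theta_l\rangle^2\,\mathbb Ef_1'(g)^2.$$
The last two bounds in (4) now yield $\mathbb E|\nabla Y_1|^2=O(\varepsilon_n)$. The first yields $\|\nabla^2Y_1\|=O(r^{-1/2})$ everywhere. The implied constants depend only on $x$ and $\zeta$.

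By Gaussian concentration, $D=|\nabla Y_1|-\mathbb E|\nabla Y_1|$ is sub-Gaussian with variance proxy $O(1/r)$. We have $|\nabla Y_1|^2\le O(\varepsilon_n)+2D^2$ and $\tau^2=o(r)$. Hence (F6) gives
$$\log\mathbb Ee^{2\tau Y_1}\le O\big(\tau^2(\varepsilon_n+1/r)\big).$$
By Cauchy–Schwarz, $\log\mathbb Ee^{\tau Y_\omega}\le(6\zeta+o(1))\tau^2$. As $\zeta$ is arbitrary, (5) follows.

*Step 3: the event $E$ is negligible.* Fix data in $E$ and a coalition $S$ that witnesses it. For large $n$, with probability at least $1/2$, the sampled directions satisfy (4) and at least $\eta k/2$ of them lie in the exceptional set of (3). Choosing $\omega_j$ to be the sign of $\sum_{i\in S}R(X_i,\theta_j)$ then gives $\sum_{i\in S}Y_\omega(X_i)\ge\eta^2mB/2$.

Now condition on the directions instead, and take a union bound over $S$ and $\omega$. By (5) and Chernoff's bound,
$$\Pr[E]\le2^{1+n+k}\exp\big(-\lambda\eta^2mB^2/2+o(V)\big).$$
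Since $n+k=O(V)$ and $\lambda$ is arbitrary, $E$ is negligible.

*Step 4: all points $x$.* Fix an integer $q\ge2$, and let $x_l=\Phi^{-1}(l/q)$ for $1\le l<q$. Define $K_S^q$ like $K_S$, with the supremum restricted to these points.

Fix $S$ and $\theta$. Within a cell of the grid, the error of the empirical CDF is a convex combination of the two endpoint errors, plus $m_l/m$ times the error of the conditional empirical CDF in that cell. Here $m_l$ is the number of projections in the cell. We have $\Pr[m_l>2m/q]\le e^{-m/(3q)}$. Applying (F1) conditionally on $m_l$, and using $\delta\to0$, we eventually get
$$\Pr[K_S-K_S^q>\eta\delta]\le q\big(e^{-m/(3q)}+2e^{-qm\eta^2\delta^2}\big)\le3q\,e^{-qm\eta^2\delta^2}.$$

Take $\eta=\varepsilon/2$. By Lemma A.1, the probability that some coalition has $\nu\{K_S-K_S^q>\varepsilon\delta/2\}>\varepsilon/2$ is at most
$$2^n\exp\big(-c_\varepsilon qmB^2+O(r)\big),$$
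where $c_\varepsilon>0$ does not depend on $q$. Given $A$, choose $q$ so large that this is eventually at most $e^{-AV}$, and also that

$$\max_l\varphi(x_l)|a+x_lw|\ge(1-\varepsilon)N(a,w)\quad\text{for all }a,w.\tag{6}$$

The latter is possible because $(\varphi(x),x\varphi(x))$ is a uniformly continuous function of $\Phi(x)$. Finally, exclude the negligible events (3) at each $x_l$, with $\eta=\varepsilon/(2q)$. The conclusion of the lemma then fails with probability eventually at most $2e^{-AV}$, and $A$ was arbitrary. □

**Reduction to a score.** Let $b_S=\sqrt r\,|M^{1/2}a_S|$ and $Z=\max_SN(tb_S,w_S)$. For fixed data and random $\theta=\xi/|\xi|$, we can write $\sqrt r\langle a_S,\theta\rangle=b_S\,g/|\xi|$ with $g$ standard normal. Here $\Pr[|g|>t]=\gamma$, and $|\xi|\to1$ in probability by (F4).

Given $\varepsilon\in(0,1)$, there is thus an $\eta\in(0,\varepsilon)$ such that eventually, whatever the value of $a_S$,
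$$\Pr\big[|g|/|\xi|>(1+\varepsilon)t\big]<\gamma-\eta,\qquad\Pr\big[|g|/|\xi|\ge(1-\varepsilon)t\big]>\gamma+\eta.$$
Apply Lemma A.2 with parameter $\eta$. Outside a negligible event,

$$(1-\varepsilon)^2Z-\varepsilon B\le\sqrt r\,\Delta_\gamma\le(1+\varepsilon)^2Z+\varepsilon B.\tag{7}$$

For $x\in\mathbb R$ and a unit vector $v$, define the *score*
$$F_{x,v}(X)=\frac{\varphi(x)}h\Big(t\sqrt r\,\langle M^{1/2}v,X\rangle+xw(X)\Big).$$
Let $\operatorname{Top}(F)$ be the average of the $m$ largest values among $F(X_1),\dots,F(X_n)$. Exchanging the maxima gives $Z=h\sup_{x,v}\operatorname{Top}(F_{x,v})$.

Every score has the form $\langle b,X\rangle+\beta w(X)$ with $|b|$ and $|\beta|$ uniformly bounded. Work in an eigenbasis of $M$, with eigenvalues $\mu_i$, and put $z_i=\tau\beta\sqrt r\,\mu_i$. If $|\tau|=o(\sqrt r)$, then $\max_i|z_i|\to0$. So, uniformly over scores,

$$\log\mathbb Ee^{\tau F}=\sum_i\Big[\frac{\tau^2b_i^2}{2(1-z_i)}-\frac{\log(1-z_i)+z_i}2\Big]=\frac{\tau^2}2\big(\sigma_F^2+o(1)\big),\tag{8}$$

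where
$$\sigma_F^2=\frac{\varphi(x)^2}{h^2}\Big(t^2r|M^{1/2}v|^2+\frac{\rho x^2}2\Big)\le1.$$
Equality holds when $v$ is a top eigenvector of $M$ and $x$ attains the maximum defining $h$. Call this score $F^*$.

We next replace the supremum over scores by a small finite family. Let $P$ project onto the top $\min\{k,d\}$ eigenvectors of $M$. The matrix $A=\sqrt r(I-P)M^{1/2}$ has $\|A\|_F\le\sqrt r$ and $\|A\|\le\sqrt{r/k}$. By (F3), for each fixed $\lambda$, except with probability $e^{-\lambda^2V/2}$,
$$\max_S|Aa_S|\le\frac{\|A\mathbf X^\top\|}{\sqrt m}\le\frac{\sqrt r+\sqrt{r/k}\,(\sqrt n+\lambda\sqrt V)}{\sqrt m}=o(B).$$
So outside a negligible event, restricting $v$ to the range of $P$ decreases $Z$ by at most $\varepsilon B$. Restrict $v$ further to an $\varepsilon$-net of the unit sphere of that range, of size at most $(3/\varepsilon)^k$. Restrict $x$ to a symmetric grid satisfying (6). These two restrictions lose at most a factor $(1-\varepsilon)^2$.

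Combine this with (7) and rename $\varepsilon$. For every $\varepsilon\in(0,1)$, there is a deterministic family $\mathcal F$ of $e^{o(V)}$ scores such that, up to the probability of a negligible event,

$$\Pr\Big[\operatorname{Top}(F^*)>(1+\varepsilon)\frac Bh\Big]\le\Pr[\Delta_\gamma>\delta]\le\sum_{F\in\mathcal F}\Pr\Big[\operatorname{Top}(F)>(1-\varepsilon)\frac Bh\Big].\tag{9}$$

**Proof of (c).** In both cases $\log\binom nm=o(V)$. Take a union bound over coalitions and apply Chernoff's bound, using (8) at $\tau=(1-\varepsilon)B/h$. The right side of (9) is then at most
$$\exp\big(-(1-\varepsilon)^2mB^2/(2h^2)+o(V)\big).$$

For the left side, use $\operatorname{Top}(F^*)\ge\frac1m\sum_{i\le m}F^*(X_i)$. By (8), $B^{-2}\log\mathbb Ee^{\lambda BF^*}\to\lambda^2/2$ for every real $\lambda$. By the Gärtner–Ellis theorem [Dembo and Zeitouni, 1998, Theorem 2.3.6], this average divided by $B$ obeys a large deviation principle with speed $mB^2$ and rate $s^2/2$. The left side of (9) is therefore at least
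$$\exp\big(-(1+\varepsilon)^2mB^2/(2h^2)-o(V)\big).$$
Letting $\varepsilon\to0$ proves (c).

**Proof of (a) and (b).** Now $V$ has order $n$, and $B/h\to y$. The function $J_\alpha$ is convex, being a supremum of affine functions. Since $(g-\kappa)_+\ge\alpha(g-\kappa)$, we have $0\le J_\alpha(y)\le y^2/2$. Hence $J_\alpha$ is continuous.

For the upper bound, note that for every $\kappa$,
$$m\operatorname{Top}(F)\le m\kappa+\sum_{i\le n}(F(X_i)-\kappa)_+.$$
By (8), any sequence of scores has eventually bounded exponential moments of each order, and has a subsequence converging in law to $\sigma g$ for some $\sigma\in[0,1]$. For $\lambda\ge0$ the function $s\mapsto e^{\lambda(s-\kappa)_+}$ is convex, so
$$\limsup_n\,\sup_F\mathbb Ee^{\lambda(F-\kappa)_+}\le\mathbb Ee^{\lambda(g-\kappa)_+}.$$
Chernoff's bound and (9) now give $\limsup_n\frac1n\log\Pr[\Delta_\gamma>\delta]\le-J_\alpha((1-\varepsilon)y)$.

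For the lower bound, fix $y'\ge\psi(\alpha)$. We look for a law $Q$, with density proportional to $e^{\lambda(s-\kappa)_+}\varphi(s)$, that has mass $\alpha$ and conditional mean $y'$ on $(\kappa,\infty)$. Let
$$\Gamma(z)=\int_0^\infty e^{zs-s^2/2}\,ds,$$
an increasing bijection from $\mathbb R$ onto $(0,\infty)$. The masses of $Q$ above and below $\kappa$ are in the ratio $\Gamma(\lambda-\kappa):\Gamma(\kappa)$. The mass condition therefore reads
$$\lambda=\kappa+\Gamma^{-1}\Big(\frac\alpha{1-\alpha}\,\Gamma(\kappa)\Big).$$
This is continuous and increasing in $\kappa$, and it vanishes at $\kappa_0=\Phi^{-1}(1-\alpha)$. The conditional mean is continuous in $\kappa$, equals $\psi(\alpha)$ at $\kappa_0$, and always exceeds $\kappa$. So some $\kappa\ge\kappa_0$ gives conditional mean $y'$, with $\lambda\ge0$.

The relative entropy of this $Q$ with respect to the standard normal law is
$$I=\lambda\alpha(y'-\kappa)-\log\mathbb Ee^{\lambda(g-\kappa)_+}\le J_\alpha(y').$$
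If $y'>\psi(\alpha)$, then $Q$ is not standard normal, so $J_\alpha(y')\ge I>0$.

Tilt each $X_i$ independently by the weight $e^{\lambda(F^*(X_i)-\kappa)_+}$. By (8), the tilted law of $F^*(X_i)$ converges to $Q$, together with all its moments. By the weak law of large numbers, under the tilted measure:

- the fraction of scores above $\kappa$ tends to $\alpha$;
- the average of those scores tends to $y'$;
- the log-likelihood ratio, divided by $n$, tends to $I$.

The scores above $\kappa$ and the top $m$ scores differ in $o(n)$ entries in probability. By Cauchy–Schwarz, $\operatorname{Top}(F^*)\to y'$ in tilted probability. Changing measure back, we obtain for every $y''<y'$ that
$$\liminf_n\frac1n\log\Pr[\operatorname{Top}(F^*)>y'']\ge-I\ge-J_\alpha(y').$$

Take $y'=(1+2\varepsilon)y$, apply (9), and let $\varepsilon\to0$. Together with the upper bound, this proves (b).

For $y'=\psi(\alpha)$ we may take $\lambda=0$, so $\operatorname{Top}(F^*)\to\psi(\alpha)$ in probability under the original measure. The left inequality in (9), with $\varepsilon$ small, then proves (a). □

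### A.3 Proof of Proposition 3.3

Here $\nu$ is the uniform measure. For a fixed set $U$ of size $s$, let $W=2s\|K_U\|_{L^2(\nu)}^2$. Then $dW$ is the average of $\sum_{l\le d}2sK_U(\theta_l)^2$ over Haar-random orthonormal bases $\theta_1,\dots,\theta_d$.

For a fixed basis, the summands are independent. By (F1), each is stochastically dominated by $\log2$ plus a standard exponential variable. For $0<\lambda<1$, Jensen's inequality therefore gives
$$\log\mathbb Ee^{\lambda dW}\le d\log\frac{2^\lambda}{1-\lambda}\le\lambda d(1+\log2)+\frac{d\lambda^2}{2(1-\lambda)}.$$
By Chernoff's bound, with probability at least $1-e^{-x}$ we have $W\le1+\log2+\sqrt{2x/d}+x/d$, and hence
$$\sqrt2\,s\,\|K_U\|_{L^2(\nu)}\le\sqrt s\,\big(\sqrt2+\sqrt{x/d}\big).$$

Apply this to $[n]$ with $x=u$ and, if $j\ge1$, to every set of size $j$ with $x=u+\log\binom nm$. All these bounds hold together with probability at least $1-2e^{-u}$. If $j=m$, they bound $m\|K_S\|_{L^2(\nu)}$ directly. Otherwise use $mK_S\le nK_{[n]}+jK_{[n]\setminus S}$, omitting the last term if $j=0$. Chebyshev's inequality gives $\sqrt\gamma\,\Delta_\gamma(S)\le\|K_S\|_{L^2(\nu)}$, which completes the proof. □
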